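# Horizon-Free Phasic Self-Imitative Reduction for Sparse-Reward Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task reduction lets a goal-conditioned agent solve a new task by concatenating two tasks it has already mastered. For deterministic environments with $n$ states and diameter $D$, Li et al. (2022) proved that their algorithm PAIR needs $O(\log D)$ iterations and $O(n^2\log D)$ samples. Their proof assumes that every iteration presents all $n^2$ tasks and that learning never fails. We remove both assumptions and the dependence of the sample size on $D$. With uniformly random tasks, $\lceil\log_2D\rceil+1$ iterations and $O(n^2\log(1/\epsilon))$ samples solve each task with probability $1-\epsilon$. If a random fraction $\eta$ of the tasks can never be learned, the failure probability grows by only $O(\eta)$, at every horizon. Solving all tasks takes $2n^2\ln n+O(n^2)$ random samples, or $O(n^2)$ samples from batches designed in advance. We prove matching lower bounds for tabular PAIR. Without task reduction, the same learner with $A$ actions needs $\Omega(ADn^2)$ samples.

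## 1. Introduction

Long-horizon goals are hard to learn from sparse rewards because an untrained agent almost never reaches them. One remedy is to build demonstrations of hard tasks from solutions of easy ones. Phasic self-imitative reduction (PAIR; Li et al., 2022) does this by alternating two phases. Online, it attempts random tasks and retries the failures through a subgoal. Offline, it imitates the successful trajectories by supervised learning (SL).

The main theorem for PAIR (Li et al., 2022, Theorem 5.3) rests on a doubling argument. If every state-goal pair is presented in every iteration, the length of the solved tasks doubles each time. Thus $O(\log D)$ sweeps over the task space suffice, while imitation alone can need $\Omega(D)$ sweeps. The algorithm, however, draws its tasks at random, and one sweep then costs $\Theta(n^2\log n)$ draws.

In this paper, we show that repeated sweeps are unnecessary. The table compares the guarantees, with $L=\lceil\log_2D\rceil$.

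| Batches | Tasks solved | Iterations | Samples |
|---|---|---|---|
| Full sweeps (Li et al., 2022) | all | $L$ | $O(n^2\log D)$ |
| Uniform (Theorem 5.1) | each, with probability $1-\epsilon$ | $L+1$ | $O(n^2\log(1/\epsilon))$ |
| Uniform (Corollary 5.2) | all, with probability $0.99$ | $O(L\log n)$ | $2n^2\ln n+O(n^2)$ |
| Designed (Theorem 5.3) | all | $O(L)$ | $O(n^2(\log\log D)^2)$ |
| Designed (Theorem 5.3) | all, with probability $1-1/n$ | $L+O((\log\log n)^2)$ | $8n^2$ in expectation |

Up to $O(n^2)$, the third row is the cost of seeing every task once. The entire training run therefore costs as much as one iteration of the earlier analysis.

No proof based on a fixed balanced decomposition can give the second row. Such a decomposition of a task of length $d$ uses order $d$ specific subtasks. Seeing all of them takes order $n^2\log d$ draws, and one of them is probably unlearnable once $\eta\gg1/d$. With $O(n^2)$ samples, a long path contains stretches in which no short task has been drawn. We show that well-learned neighboring stretches repair these gaps while the doubling proceeds elsewhere. All repairs together cost one extra iteration.

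## 2. Related Work

**Divide and conquer in goal-conditioned RL:** Composing values through subgoals goes back to Kaelbling (1993), and task reduction is due to Li et al. (2021). Logarithmic recursion depth appears in sub-goal trees (Jurgenson et al., 2020), for random split points in Park et al. (2025), and for an enforced bottom-up order in Jeon and Lee (2026). These results concern the depth of a decomposition. We bound how many tasks are needed when they arrive in no useful order. Our baseline is a tabular form of goal-conditioned supervised learning (GCSL; Ghosh et al., 2021), with goal relabeling (Andrychowicz et al., 2017).

**Percolation:** In Catalan percolation (Gravner and Kolesnik, 2023; Archer et al., 2024), intervals of integers are joined in pairs, and a random set of intervals is forbidden. These authors showed that a long allowed interval is eventually built, with high probability, when the forbidden set is sparse. The observation that random errors can be bypassed is theirs. Their constructions extend intervals by a bounded amount per step, and so take linearly many rounds. We need $\log_2d+O(1)$ rounds, and each interval is available only in a few random rounds. Our proof uses multiscale renormalization, a standard technique in that field.

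**Shortest-path algorithms:** Random samples hit the middle of long paths, a fact exploited by Ullman and Yannakakis (1991). Hide et al. (2019) showed that three lexicographic passes of subgoal updates compute all distances. In our terms, this gives $3n^2$ samples processed one at a time. Lemma A.6 is a batched counterpart, based on Gaussian elimination for path problems (Carré, 1971).

## 3. Preliminary

Let the MDP be deterministic, with state space $\mathcal S$ of size $n$ and with $A$ actions. Every state can be a goal. A *task* is a pair $(s,g)$, and its *length* $d(s,g)$ is the least number of steps from $s$ to $g$. A task is *feasible* if $1\le d(s,g)<\infty$. Let $D\ge4$ be the largest feasible length, and put $L=\lceil\log_2D\rceil$.

Each iteration presents a batch of tasks. A *sample* is one presented task, which produces at most two trajectories. As in Li et al. (2022), the cost is thus measured in trajectories.

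Call $(s,g)$ *ready* if it is solved, or if $(s,x)$ and $(x,g)$ are solved for some interior state $x$ of a shortest path from $s$ to $g$. Our upper bounds use only the following properties, on which the doubling argument of Li et al. also relies.

**Assumption 3.1.** Tasks of length at most one are solved initially, and solved tasks stay solved. A task that is ready before an iteration and belongs to its batch is solved after that iteration.

**Imperfect learning** is modeled by *blocking* each task with probability $\eta$, independently of the other tasks and of the batches. For a blocked task, the last sentence of Assumption 3.1 is permanently waived. We take $\eta=0$ except in Theorem 5.1.

## 4. Method

We describe a tabular form of PAIR that satisfies Assumption 3.1 without a value oracle. Our lower bounds apply to this learner.

### 4.1. Online Phase with Task Reduction

The learner keeps a table $\hat d(s,g)$ of demonstrated lengths, with an action for every positive finite entry. Initially the table is correct on tasks of length at most one and infinite elsewhere. The value is $V=\gamma^{\hat d}$ for some $0<\gamma<1$. The policy plays the stored action when there is one, and a uniformly random action otherwise. Rollouts stop at the goal or at a time limit of at least $n$ steps.

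For each presented task $(s,g)$, the learner first makes a *direct rollout*. If this fails, it finds $x$ maximizing $V(s,x)V(x,g)$. If the product is positive, it executes the policy from $s$ to $x$ and then to $g$. Omitting this step gives the GCSL baseline.

### 4.2. Offline SL Phase

The learner imitates its shortest demonstrations, with relabeling. For every collected trajectory $(s_0,a_0,s_1,\ldots)$ and all $i<j$ with $j-i<\hat d(s_i,s_j)$, it stores the length $j-i$ and the action $a_i$ at $(s_i,s_j)$.

Entries never increase. After a trajectory is processed, $\hat d(s_{i+1},s_j)\le j-i-1$ for all $i<j$. Hence a stored action always leads to a state with a smaller entry for the same goal. Whenever $\hat d(s,g)$ is finite, the policy therefore reaches $g$ within $\hat d(s,g)$ steps and repeats no state.

Assumption 3.1 follows, with "solved" meaning $\hat d(s,g)<\infty$. If reduction is also run after successful rollouts, the assumption holds with "solved" meaning $\hat d(s,g)=d(s,g)$. In that variant all our upper bounds yield shortest paths.

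## 5. Theoretical Analysis

Throughout, $C$ denotes an absolute constant. We begin with random tasks.

**Theorem 5.1.** Let Assumption 3.1 hold, with blocking probability $\eta$. Draw tasks independently from a distribution that gives each feasible task probability at least $1/M$, so that $M=n^2$ for uniform sampling. Fix a feasible task of length $d$.

**(a)** For $0<\epsilon\le1/2$, there are batch sizes $N_1,\ldots,N_{L+1}$, depending only on $M,L,\epsilon$, with $\sum_jN_j\le CM\ln(1/\epsilon)$ and
$$\Pr[\text{the task is unsolved after }L+1\text{ iterations}]\le\epsilon+C\eta.$$

**(b)** Let every batch have size $N\le M$, and put $q=(1-1/M)^N$. Then, for every $K$,
$$\Pr[\text{the task is unsolved after }K\text{ iterations}]\le Cq^{K-\log_2d}+C\eta.$$

In (a), the first $L$ batch sizes decay as $1/j^2$. In (b), $q^K$ is the probability that a task of mass $1/M$ has never been drawn. Up to a constant factor, the only effect of the task's length is a delay of $\log_2d$ iterations.

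There are at most $M$ feasible tasks, and $q\le e^{-N/M}$. A union bound in (b) gives the following.

**Corollary 5.2.** With batches of size $N\le M$, all feasible tasks are solved with probability at least $1-\delta$ once
$$KN\ge M\ln(CM/\delta)+N\log_2D.$$
For $N=\lfloor M/L\rfloor$, this takes $M\ln(M/\delta)+O(M)$ samples.

The factor $\ln M$ can be avoided by designing the batches.

**Theorem 5.3.** Under Assumption 3.1, the following schedules solve all feasible tasks. Each is chosen before training and depends only on $\mathcal S$ and $L$.

**(a)** A deterministic schedule with $O(\log D)$ iterations and $O(n^2(\log\log D)^2)$ samples.

**(b)** A deterministic schedule with $L(L+4)$ iterations and at most $6n^2$ samples.

**(c)** With probability at least $1-1/n$, a random schedule with $L+O((\log\log n)^2)$ iterations and at most $8n^2$ samples in expectation.

Finally, we give lower bounds with and without task reduction.

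**Theorem 5.4.** Let $2\le A\le n$, $b=\lceil6\log_An\rceil$ and $4b\le D\le n/5$. There is a deterministic MDP with parameters $n,A,D$ that has $\lfloor n/5\rfloor^2$ *hard tasks* of length $D$ with the following properties. Run either variant of the learner of Section 4 on uniform tasks, with any fixed batch sizes of total $T$.

**(a)** Let $T'$ count the samples in iterations $k\ge\log_2(D/b)$. Each hard task remains unsolved with probability at least $(1-n^{-5})^T(1-n^{-2})^{T'}$.

**(b)** If $T\le n^2(2\ln n-x)$ with $x\ge0$, then all hard tasks are solved with probability at most $Ce^{-x}$.

**(c)** Without task reduction, each hard task is solved with probability at most $9T/(ADn^2)$.

Part (a) shows that $\Omega(n^2\log(1/\epsilon))$ samples are necessary. For $A=n$ and $T\le n^4$, it also shows that the iteration count in Theorem 5.1(a) is optimal up to an additive constant. In the same range, Theorem 5.1(b) is tight up to the factor $C$ for $K\ge\log_2D$.

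Part (b) matches Corollary 5.2 up to $O(n^2)$ for fixed $\delta$. By part (c), task reduction saves a factor $\Omega(AD)$ in samples at constant accuracy, compared with $\Omega(D/\log D)$ in the earlier analysis.

All proofs are in Appendix A.

## 6. Conclusion

Under random task sampling, the number of samples PAIR needs does not depend on the horizon, and independent learning errors do not accumulate with it. Our absolute constants are very large, and we have not optimized them. We retain deterministic dynamics and known one-step skills. The lower bounds concern the tabular learner and do not cover agents that plan offline or generalize across tasks. We leave open whether a deterministic schedule can achieve $O(\log D)$ iterations and $O(n^2)$ samples together.

## A. Proofs for Section 5

### A.1. Task Reduction on a Line

We first study a process on $\mathbb Z$, which will represent one shortest path. Let $\Lambda\ge28$. Each pair of distinct integers is *closed* with probability $1/\Lambda$, and *open* otherwise. In each *slot* $k\ge1$ it is *marked* with probability $1-e^{-\Lambda/k^2}$. All these choices are independent. A pair is *active* in a slot if it is open and marked in that slot. For $k\ge2$, the marking probability is at least $k^{-2}$ in each of the first $k$ slots.

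Start from $E_0=\{(i,i+1):i\in\mathbb Z\}$. For $i<j$, let $H_k(i,j)$ be the least number of edges in an increasing path from $i$ to $j$ in $E_k$. The pair is *ready at $k$* if $H_k(i,j)\le2$. Obtain $E_{k+1}$ from $E_k$ by adding every pair that is ready at $k$ and active in slot $k+1$.

The function $H_k$ is subadditive and nonincreasing in $k$. The variable $H_k(i,j)$ depends only on pairs inside $[i,j]$, and its law depends only on $k$ and $j-i$. In particular, intervals that share at most an endpoint evolve independently.

Given a width $w$, a *gate* is an interval of $w$ integers. For an interval $I$, let $G(I,w,k)$ be the following event:

> For every gate $W\subseteq I$, all $x_1,\ldots,x_4\in I\setminus W$ and all slots $j_1,\ldots,j_4\le k$, with repetitions allowed, some $a\in W$ has $\{a,x_i\}$ active in slot $j_i$ for every $i$.

**Lemma A.1.** If the marking probability is at least $p$ in each of the first $k$ slots, then $G(I,w,k)$ fails with probability at most $|I|^5k^4e^{-p^4w/2}$.

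*Proof.* Fix $W$, the $x_i$ and the $j_i$. Each $a\in W$ qualifies with probability at least $(27/28)^4p^4\ge p^4/2$. Different choices of $a$ involve disjoint sets of pairs and are independent. A union bound over the at most $|I|^5k^4$ choices finishes the proof. ∎

A *chain at slot $t$* is a sequence $W_0,\ldots,W_r$ of disjoint nonempty intervals, ordered from left to right, such that $W_1,\ldots,W_{r-1}$ are gates and every pair in each *link* $W_{i-1}\times W_i$ is ready at $t$. The next lemma is deterministic. Part (i) is doubling, and part (ii) repairs poorly learned stretches.

**Lemma A.2.** Suppose $G(I,w,k)$ holds and $W_0,\ldots,W_r\subseteq I$ is a chain at slot $t$.

(i) If $r\le2^{k-t}$, every pair in $W_0\times W_r$ is ready at $k$.

(ii) Suppose $r=2h$, where $h\ge1$ and $t+3h\le k$. Let $y,z\in I$ lie to the left and right of the chain, respectively. If $H_t(y,a_0)\le h$ and $H_t(b_0,z)\le h$ for some $a_0\in W_0$ and $b_0\in W_r$, then $(y,z)$ is ready at $k$.

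*Proof.* (i) If $r=1$ there is nothing to prove. Otherwise take $x\in W_{i-1}$ and $x'\in W_{i+1}$. Some $a\in W_i$ has both $(x,a)$ and $(a,x')$ active in slot $t+1$, so $(x,x')$ is ready at $t+1$. Deleting every other interior gate gives a chain at slot $t+1$ with $\lceil r/2\rceil$ links. Repeat.

(ii) Read a path of at most $h$ edges of $E_t$ from $y$ to $a_0$ backwards, as $a_0=x_0,x_1,\ldots,x_h=y$. Repeat $y$ at the end if necessary. We claim that for $0\le j<h$ there is $a_j\in W_j$ with
$$(x_{j+1},a_j)\in E_{t+3j}.$$
This holds for $j=0$. Given $a_j$ with $j\le h-2$, choose $a\in W_{j+1}$ such that
$$(a_j,a),\qquad(x_{j+1},a),\qquad(x_{j+2},a)$$
are active in slots $t+3j+1$, $t+3j+2$ and $t+3j+3$, respectively. The first pair is ready because it lies in a link. Each of the others is ready once its predecessor has been added. So we may take $a_{j+1}=a$.

Thus $(y,a')\in E_{t+3h-3}$ for some $a'\in W_{h-1}$. By symmetry, $(b',z)\in E_{t+3h-3}$ for some $b'\in W_{h+1}$. Choose $a\in W_h$ such that $(a',a)$ and $(a,b')$ are active in slot $t+3h-2$, and $(y,a)$ and $(a,z)$ are active in slot $t+3h-1$. All four pairs are added, so $(y,z)$ is ready. ∎

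We first obtain an exponentially small failure probability for pairs whose length is polynomial in the number of slots. Put $\kappa(d)=\lceil14d^{1/14}\rceil$, and note that $\kappa(d)\ge\log_2d$.

**Lemma A.3.** For all sufficiently large $\Lambda$ and all $d\ge1$,
$$\Pr[H_{\kappa(d)}(0,d)>2]\le e^{-80\kappa(d)}.\tag{1}$$

*Proof.* Put $X_d=H_{\kappa(d)}(0,d)$, $\theta=19200$, $\theta_d=\theta+d^{-1/28}$ and $B=e^{2\theta+2}+1$. We prove (1) by strong induction on $d$, together with
$$\mathbb E\,e^{\theta_dX_d}\le B.\tag{2}$$
The inductive step will hold for $d>d_0$, where $d_0$ does not depend on $\Lambda$.

*Base case.* Let $d\le d_0$. We always have $X_d\le d_0$, and $X_d=1$ if all pairs in $[0,d]$ are active in each of the first $\kappa(d)$ slots. The probability of this event tends to one as $\Lambda\to\infty$. So (1) and (2) hold for large $\Lambda$.

*Setup for the step.* Let $d$ be large, and set
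$$k=\kappa(d),\qquad t=\kappa(\lfloor2d/3\rfloor),\qquad h=\lfloor k/120\rfloor,\qquad w=k^{10}.$$
Then $d=\Theta(k^{14})$. Since $(2/3)^{1/14}<0.972$, we have $t+3h\le k$. Define
$$Y=\max_{z\in\mathbb Z\cap[d/3,\,2d/3]}\bigl(H_t(0,z)+H_t(z,d)\bigr),$$
so that $X_d\le Y$. Let $\theta'=\theta+(2d/3)^{-1/28}$. For each $z$, the two summands are independent and concern lengths at most $2d/3$. The inductive bound (2) and the inequality $d^{1/14}\le k$ give
$$\mathbb E\,e^{\theta'Y}\le dB^2,\qquad \theta'-\theta_d\ge\frac1{100\sqrt k}.\tag{3}$$

*Finding a chain.* Consider $2h+1$ gates, with consecutive gates separated by $w$ integers. This pattern occupies at most $k^{11}$ integers, so $k^2$ disjoint copies fit in $[d/3,2d/3]$.

A pair in one of its links has length $d'\in[w,3w]$, and $k^{5/7}\le\kappa(d')\le t$. By the inductive bound (1), a copy fails to be a chain at slot $t$ with probability at most $2hw^2e^{-80k^{5/7}}\le e^{-1}$. The copies are independent, so all fail with probability at most $e^{-k^2}$.

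By Lemma A.1, $G([0,d],w,k)$ fails with probability at most $(d+1)^5k^4e^{-k^2/2}$. If this event holds, some copy is a chain, and $Y\le h$, then Lemma A.2(ii) gives $X_d\le2$. Therefore
$$\Pr[X_d>2,\ Y\le h]\le e^{-k^2/3}.\tag{4}$$

*Closing the induction.* Since $Y$ is an integer, $Y>h$ implies $Y>k/120$. By (3), (4) and Markov's inequality,
$$\Pr[X_d>2]\le e^{-k^2/3}+dB^2e^{-160k}\le e^{-80k}.$$
For (2), split the expectation over the events $\{X_d\le2\}$, $\{X_d>2,\ Y\le h\}$ and $\{Y>h\}$. This gives
$$\mathbb E\,e^{\theta_dX_d}\le e^{2\theta+2}+e^{(\theta+1)h-k^2/3}+dB^2e^{-\sqrt k/12000}.$$
The last two terms tend to zero as $d\to\infty$, so the right side is at most $B$. None of the requirements that $d$ be large involved $\Lambda$. ∎

Next we extend this to lengths that are exponential in the number of slots.

**Lemma A.4.** For all sufficiently large $\Lambda$, all $k\ge1$ and all $d$ with $2^{k-1}\le d\le(1+1/k)2^k$,
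$$\Pr[H_k(0,d)>2]\le2^{-8k}.$$

*Proof.* Take $\Lambda$ large enough for Lemma A.3. We use strong induction on $k$. The step will hold for $k>k_0$, where $k_0$ does not depend on $\Lambda$.

If all pairs in $[0,d]$ are active in each of the first $k$ slots, then $(0,d)$ is ready at $k$, because $d\le2^{k+1}$. The finitely many cases with $k\le k_0$ thus follow by increasing $\Lambda$.

For large $k$, put
$$t=\lceil k/4\rceil,\qquad w=\lfloor(t/14)^{14}/5\rfloor,\qquad I=[0,d+w].$$
Then $w=\Theta(k^{14})$ and $|I|\le2^{k+2}$. We use three events, each of which fails with probability $o(2^{-8k})$, uniformly in $\Lambda$.

The first event is $G(I,w,k)$. By Lemma A.1, it fails with probability $e^{-\Omega(k^6)}$.

The second event is that every pair in $I$ of length $d'\in[w,5w]$ is ready at $t$. These lengths satisfy $t/2\le\kappa(d')\le t$. By Lemma A.3, the event fails with probability at most $4^{k+2}e^{-10k}$.

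For the third event, let
$$\ell=\lfloor(1+1/t)2^t\rfloor-w,\qquad r=\lceil d/\ell\rceil,\qquad z_i=\lfloor id/r\rfloor,$$
and set $W_i=[z_i,z_i+w-1]$ for $0\le i\le r$. Then $0\in W_0$, $d\in W_r$ and $r\le2^k$. Each gap $z_i-z_{i-1}$ is at most $\ell$ and at least $\ell(1-1/r)-1\ge2^{t-1}+w$. So the inductive hypothesis for $t$ applies to every pair in $W_{i-1}\times W_i$.

Call a link *late* if one of its pairs is not ready at $t$. This has probability at most $w^22^{-8t}\le w^22^{-2k}$. Links whose indices have the same parity lie in disjoint intervals and are independent. The third event is that at most 16 links are late. If it fails, nine links of the same parity are late, which has probability at most
$$2\bigl(rw^22^{-2k}\bigr)^9\le2w^{18}2^{-9k}.$$

Suppose all three events hold. For each late link, write its gap as a sum of integers in $[2w,4w]$, and insert gates at the corresponding positions. Each new link contains only pairs of length in $[w,5w]$, and these are ready at $t$. Each late link is replaced by at most $2^{t+1}$ links. We obtain a chain at slot $t$ whose number of links is at most
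$$r+2^{t+5}\le2^{k-t}\left(\frac{1+1/k}{1+1/t}+o(1/k)\right)=2^{k-t}\left(1-\frac{3+o(1)}k\right)\le2^{k-t}.$$
By Lemma A.2(i), the pair $(0,d)$ is ready at $k$. ∎

From now on, $\Lambda$ is a fixed absolute constant for which Lemma A.4 holds.

### A.2. Random Batches

Fix a task of length $d\ge2$ and a shortest path $s_0,\ldots,s_d$ for it. Identify the pair $(i,j)$ with the task $(s_i,s_j)$. These tasks are distinct and feasible. With $k=\lceil\log_2d\rceil$, this gives $M\ge d^2/2\ge4^k/8$.

Put $n_j=\lceil4\Lambda M/j^2\rceil$. A *trial* is a predetermined sequence of $k$ groups of draws. Group $j$ contains $n_j$ draws, all made in later iterations than those of group $j-1$.

**Lemma A.5.** Given a finite or infinite list of trials that use disjoint draws, one can define *success* of a trial so that the following hold.

(i) Trials succeed independently, each with probability at least $1-2^{-7k}$. Success depends only on the trial's draws and on auxiliary randomness independent of all draws.

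(ii) Outside an event $F$ of probability at most $C\eta$, the task is not blocked, and it is ready at the end of the first successful trial in the list, if there is one.

*Proof.* Discard draws at random, so that each draw yields each pair in $[0,d]$ with probability exactly $1/M$. In group $j$, use only the first $Z_j$ draws, where $Z_j$ is an independent Poisson variable of mean $\nu_j=\Lambda M/j^2$. Add fictitious draws if $Z_j>n_j$. Mark a pair in slot $j$ if these $Z_j$ draws yield it.

By Poisson splitting, the marks have the law of Section A.1. Give each trial its own independent copy of the open and closed states. The trial succeeds if $Z_j\le n_j$ for all $j$ and $(0,d)$ is ready at slot $k$.

We have $\Pr[Z_j>4\nu_j]\le e^{(e-5)\nu_j}\le e^{-2\nu_j}$. Since $4^k\ge k^3$ and $\Lambda\ge28$, the probability that some $Z_j>n_j$ is at most
$$ke^{-\Lambda4^k/(4k^2)}\le ke^{-7k}\le2^{-8k}.$$
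Together with Lemma A.4, this proves (i).

Call a trial *valid* if every blocked task on the path is closed in its copy. In a valid successful trial, Assumption 3.1 and induction on $j$ show that all pairs of $E_j$ in $[0,d]$ are solved by the end of group $j$. The task is then ready at the end of the trial.

If $\eta=0$, all trials are valid. If $\eta>1/\Lambda$, claim (ii) is trivial. If $2^{7k}<\Lambda^2$, then $d$ is bounded by an absolute constant, and we let $F$ be the event that some task on the path is blocked.

Otherwise put $m=\lfloor\log_\Lambda(1/\eta)\rfloor\ge1$, and extend the list by fictitious trials if it has fewer than $m$. A pair is closed in all of the first $m$ copies with probability $\Lambda^{-m}\ge\eta$. We can therefore couple the copies with the blocked set, pair by pair, so that the first $m$ trials are valid. Let $F$ be the event that these trials all fail or that the task is blocked. Then $\Pr[F]\le\Lambda^{-2m}+\eta\le2\eta$. ∎

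**Proof of Theorem 5.1.** The case $d=1$ is trivial, so let $d\ge2$.

(a) Put $m=\lceil\ln(2/\epsilon)\rceil$. Take $N_j=mn_j$ for $j\le L$, and $N_{L+1}=\lceil mM\rceil$. Since $\sum_jj^{-2}<\infty$ and $L\le M$, the total is $O(mM)$.

The first $k\le L$ iterations contain $m$ disjoint trials. Outside $F$, the task is solved if one trial succeeds and the last batch contains the task. The failure probability is at most $2^{-7m}+e^{-m}+C\eta\le\epsilon+C\eta$.

(b) We construct a stopping time $R$, for the draws together with auxiliary randomness, with two properties. First, outside an event of probability $C\eta$, the task is not blocked and is ready after iteration $R$. Second,
$$\mathbb E\,q^{-R}\le Cq^{-\log_2d}.\tag{5}$$
Given $R$, the task is absent from batches $R+1,\ldots,K$ with probability at most $q^{K-R}$, so these properties prove (b). We will use $q\ge e^{-2N/M}\ge e^{-2}$.

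One trial fits into
$$J=\sum_{j\le k}\lceil n_j/N\rceil\le k+7\Lambda M/N$$
iterations. Hence $q^{-J}\le e^{14\Lambda}q^{-k}\le e^{14\Lambda+2k}$. For $k$ above an absolute constant, this gives $2^{-7k}q^{-J}\le1/2$. In that case, run trials in consecutive blocks of $J$ iterations, and let $R$ be the end of the first successful block. Then
$$\mathbb E\,q^{-R}\le q^{-J}\sum_{i\ge0}\bigl(2^{-7k}q^{-J}\bigr)^i\le2e^{14\Lambda+2}q^{-\log_2d}.$$
The first property is Lemma A.5(ii).

In the remaining cases $d$ is bounded, so some task on the path is blocked with probability at most $C\eta$. Consider the two disjoint lists
$$(0,2),(0,3),\ldots,(0,d-1)\qquad\text{and}\qquad(d-2,d),(d-3,d),\ldots,(1,d).$$
In each iteration, remove the first element of a list if that element is drawn. Let $R$ be the first time one list is empty, with $R=0$ if $d=2$. If nothing on the path is blocked, the task is ready at $R$.

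Before $R$, an iteration removes nothing with conditional probability at most $(1-2/M)^N\le q^2$. So $R$ is dominated by a sum of $2d$ independent geometric variables $U\ge1$ with success probability $1-q^2$. Each has $\mathbb E\,q^{-U}=1+1/q\le1+e^2$, and (5) follows. ∎

### A.3. Designed Batches

In this subsection, "path" means shortest path. A path is *solved* if the task given by its endpoints is solved.

**Lemma A.6.** For each integer $1\le h\le n$, there is a deterministic schedule with $h(h+4)$ iterations and at most $6n^2$ samples that solves all tasks of length at most $2^h$.

*Proof.* Split $\mathcal S$ into blocks $S_1,\ldots,S_h$ of size at most $\lceil n/h\rceil$. A state in $S_i$ has *index* $i$. The index of a task or path is the smaller index of its endpoints. Let $P_i$ be the set of tasks of index $i$. We consider only paths of length at most $2^h$.

*First pass.* For $i=1,\ldots,h$, present $P_i$, then $S_i\times S_i$ for $h$ iterations, and then $P_i$ again. We claim that stage $i$ solves every path of index $i$ whose interior indices are at most $i$.

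The first presentation solves such a path if all its interior indices are below $i$: split at an interior state of largest index and use an earlier stage. If both endpoints lie in $S_i$, the visits to $S_i$ cut the path into at most $2^h$ pieces of that kind, and $h$ doublings join them. If one endpoint has index above $i$ and the interior meets $S_i$, split at the visit to $S_i$ nearest that endpoint. The last presentation then solves the path.

*Second pass.* For $i=h,\ldots,1$, present $P_i$ twice. We claim that stage $i$ solves every path of index $i$. By the first pass, we may assume that some interior state has index above $i$.

If exactly one endpoint lies in $S_i$, split at the state of index above $i$ nearest that endpoint. One part was solved in the first pass, and the other at an earlier stage of this pass. So the first presentation solves the path. If both endpoints lie in $S_i$, split at any state of index above $i$ and use the second presentation.

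The number of samples is at most $4n^2+hn\lceil n/h\rceil\le6n^2$. ∎

**Lemma A.7.** For each integer $J\ge0$ with $2^J\le n$, there is a deterministic schedule that solves all feasible tasks in $K=L+(5J+2)2^J$ iterations, with at most $2(J+1)Kn^2/2^J$ samples.

*Proof.* Halve $\mathcal S$ repeatedly, so that level $j\in\{0,\ldots,J\}$ has $2^j$ groups of size at most $\lceil n/2^j\rceil$. In every iteration divisible by $2^{J-j}$, present all tasks that lie within a level-$j$ group. There are at most $2n^2/2^j$ such tasks, which gives the sample bound.

Give a task weight $2^\tau$ if it is first solved after iteration $\tau$. Take states $x_0,\ldots,x_r$ that occur in this order on a path and lie in one level-$j$ group. Call the tasks $(x_{i-1},x_i)$ *pieces*. We claim that the weight of $(x_0,x_r)$ is at most $2^{c_j}$ times the total weight of the pieces, where
$$c_J=2,\qquad c_j=2c_{j+1}+5\cdot2^{J-j}.$$

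For $j=J$ we use the theorem of Gilbert and Moore (1959). For positive weights $\omega_1,\ldots,\omega_r$ with sum $\omega$, it gives a binary tree with leaves $1,\ldots,r$ in this order, in which leaf $i$ has depth at most $\log_2(\omega/\omega_i)+2$. Each join in the tree takes one iteration, so the root is solved by time $\log_2\omega+2$.

For $j<J$, let $S'$ and $S''$ be the halves of the group. One round of joining disjoint pairs of adjacent pieces increases the base-two logarithm of the total weight by at most $2^{J-j}$. Proceed in four steps.

1. Replace each maximal run of states in $S'$ by its endpoints. By induction, the logarithm increases by at most $c_{j+1}$. If no state lies in $S''$, we are done.
2. Consecutive states of $S''$ are now separated by at most three pieces. Join these in two rounds.
3. Join all pieces between the first and last states of $S''$. The logarithm increases by at most $c_{j+1}$.
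4. At most five pieces remain. Join them in three rounds.

This proves the claim. Unit tasks have weight one, and $c_0=(5J+2)2^J$. So every feasible task is solved by iteration $L+c_0$. ∎

**Proof of Theorem 5.3.** Part (a) is Lemma A.7 with $J=\lfloor\log_2(L/\log_2L)\rfloor$. Part (b) is Lemma A.6 with $h=L$.

For (c), put $w=\lceil24L^4\ln n\rceil$ and $h=\min\{L,\lceil\log_2(2w)\rceil\}=O(\log\log n)$. First run Lemma A.6, which solves all feasible tasks of length at most $2w$. Then run $L$ iterations that include each task independently with probability $1/L$. Finally, present all tasks. The expected number of samples is at most $8n^2$.

Consider a path of length $d>2w$. View the middle $L$ iterations as slots, with no closed pairs, and with $E_0$ containing all pairs of length at most $2w$. The proofs of Lemmas A.1 and A.2 apply unchanged.

Take $\{0\}$, then as many consecutive gates as fit in $[1,d-1]$ starting at $1$, and then $\{d\}$. This is a chain at slot $0$ with at most $2^L$ links. The event $G([0,d],w,L)$ fails with probability at most $n^5L^4n^{-12}\le n^{-3}$. When it holds, Lemma A.2(i) shows that the task is ready for the final batch. A union bound over tasks completes the proof. ∎

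### A.4. Lower Bounds

Let $m=\lfloor n/5\rfloor$. Build a tree, directed away from its root, with $\lceil m/A^j\rceil$ vertices at height $j$ for $0\le j\le D-1$. Give each internal vertex between one and $A$ children. Since $A^{D-1}\ge m$, there is one root, and the tree has at most $2m+D$ vertices.

Add $m$ *sources*, each with an edge to the root. Each edge is taken by exactly one action. All other actions at sources and internal vertices lead to a trap. The trap and the leaves are absorbing. So far there are at most $3m+D+1\le n$ states, and we pad with isolated absorbing states. The diameter is $D$. The hard tasks are the pairs $(u,v)$ with $u$ a source and $v$ a leaf.

Call a direct rollout *lucky* if its first $b$ actions are all chosen at random and all follow edges of this construction. Moves to the trap and self-loops do not count as edges.

**Lemma A.8.** Given the past and the presented task, a direct rollout is lucky with probability at most $n^{-5}$. If no rollout is lucky, the following hold.

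(i) A trajectory that visits a leaf $v$, and starts at distance at least $b$ from it, was collected for the goal $v$. In particular, a hard task can acquire a finite entry only in an iteration that presents it.

(ii) After iteration $k$, every finite entry is at most $b2^k$.

*Proof.* A path of $b$ edges from a given state is determined by its endpoint. So the probability of a lucky rollout is at most $nA^{-b}\le n^{-5}$.

(i) Reduction trajectories end at their goal, and $v$ is absorbing. A direct rollout that meets a finite entry for its goal stays among states that can reach this goal. Thus a trajectory that visits $v$ while pursuing another goal is direct and entirely random. If it starts at distance at least $b$, it is lucky. The second statement follows because sources have no incoming edges.

(ii) The bound holds for $k=0$. In iteration $k$, a reduction trajectory has length at most $2\cdot b2^{k-1}$. Apart from final self-loops, a direct rollout has at most $b$ random steps, followed by at most $b2^{k-1}$ stored actions. Both totals are at most $b2^k$. ∎

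**Proof of Theorem 5.4.** In each part we bound the probability that entries stay infinite, which covers both meanings of "solved."

(a) Suppose no rollout is lucky and the hard task is not drawn in any iteration $k\ge\log_2(D/b)$. By conditioning on the samples in order, this has probability at least $(1-n^{-5})^T(1-n^{-2})^{T'}$. A finite entry for the task is at least $D$. Lemma A.8(ii) excludes such an entry in the earlier iterations, and Lemma A.8(i) excludes it in the later ones.

(b) Let $Z$ count the hard tasks that are never drawn. Then $\mathbb EZ=m^2(1-n^{-2})^T\ge e^x/C$. The indicators are pairwise negatively correlated, so Chebyshev's inequality gives $\Pr[Z=0]\le1/\mathbb EZ$. Some rollout is lucky with probability at most $Tn^{-5}\le n^{-2}\le e^{-x}$. Now apply Lemma A.8(i).

(c) Fix a hard task $(u,v)$. Let $y_i$ be the ancestor of $v$ at distance $i$, and let $I_k$ be the largest $i\le D-1$ with $\hat d(y_i,v)<\infty$ after iteration $k$. Then $I_0=1$. If any source has a finite entry for $v$, then $I_k=D-1$.

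Give a sample in iteration $k$ the *gain* $j\ge1$ if its task is $(y_{I_{k-1}+j},v)$ and its rollout succeeds. Otherwise give it gain zero. Such a success requires $j$ correct random actions. So the conditional expected gain of each sample is at most
$$n^{-2}\sum_{j\ge1}jA^{-j}\le\frac4{An^2}.$$

Suppose no rollout is lucky and $I_{k-1}\le D-b$. In iteration $k$, no rollout from a source reaches $v$, since this would require at least $b$ initial random steps along edges. By Lemma A.8(i), a rollout with another goal reaches $v$ only from distance below $b$. Hence $\max(I_k,b)-\max(I_{k-1},b)$ is at most the total gain of that iteration.

Apply this up to the first $k$ with $I_k>D-b$. Solving $(u,v)$ without a lucky rollout then requires total gain at least $D-2b\ge D/2$. By Markov's inequality, the task is solved with probability at most
$$\frac{8T}{ADn^2}+\frac T{n^5}\le\frac{9T}{ADn^2}.$$
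This completes the proof. ∎
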